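# Subquadratic change to the lexicographic order for zero-dimensional bivariate ideals over finite fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a zero-dimensional bivariate ideal of degree $D$, the conversion of a degree reverse lexicographic Gröbner basis to the lexicographic one is known to take $\tilde O(D^{(\omega+1)/2})$ operations under stability and shape assumptions, where $\omega$ is an exponent for matrix multiplication. In this article, we reach this exponent over finite fields for every such ideal, given its reduced basis for any monomial order. For radical ideals over finite fields, we obtain a cost that is almost linear in the dense size of the input and output bases. Over an arbitrary field, the general algorithm uses $\tilde O(D^{(3\omega+1)/4})$ field operations. All these algorithms are Monte Carlo. To achieve this, we cover the ideal by logarithmically many complete intersections of degree $O(D)$. This reduces the problem to modular composition and to Hermite normal forms in dimension about $\sqrt D$.

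## 1 Introduction

Let $\mathcal I\subsetneq\mathbb K[x,y]$ be a zero-dimensional ideal of degree $D=\dim_{\mathbb K}\mathbb K[x,y]/\mathcal I$. Its reduced lexicographic Gröbner basis $\mathcal G_{\rm lex}$, for $x<y$, consists of rows of a matrix in Hermite normal form (HNF) over $\mathbb K[x]$ [16]. It is usually obtained by converting a basis for another order. A reduced basis has $O(\sqrt D)$ elements of at most $D+1$ terms each, so the input and the output both have size $O(D^{3/2})$.

The known general bounds are far from this size. The FGLM algorithm uses $O(D^3)$ operations [10]. Fast linear algebra gives $\tilde O(D^\omega)$ once the multiplication matrices are known, and these are easily found under structural assumptions [9, 18]. Here, $2<\omega\le3$ is an exponent for matrix multiplication; one may take $\omega<2.372$ [23]. Under stability and shape assumptions, the HNF-based algorithm of [2] costs $\tilde O(D^{(\omega+1)/2})$ in two variables.

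Berthomieu, Neiger and Passe [1] removed these assumptions by exploiting the displacement structure of the polynomial matrix. From a degree reverse lexicographic basis with $\ell$ elements and $y$-degree $d_y$, they find $\mathcal G_{\rm lex}$ in $\tilde O((\ell^{\omega-1}+m^{\omega-1})d_yD)$ operations, where $m$ is the $y$-degree of $\mathcal G_{\rm lex}$. This can reach $\tilde O(D^{(\omega+3)/2})$ even when $m\in O(\sqrt D)$. To our knowledge, no bound below $D^\omega$ was known for all ideals.

The difficulty comes from staircases with long arms. For example, take half of the points in general position and the other half on the two coordinate axes. The degree reverse lexicographic staircase then has $\Theta(\sqrt D)$ corners and a bounding box of area $\Theta(D^2)$. In this article, we show that such shapes do not increase the exponent over finite fields.

**Theorem 1.1.** *Algorithm* ChangeOrder *takes as input the reduced Gröbner basis, for any monomial order, of any zero-dimensional ideal $\mathcal I\subsetneq\mathbb K[x,y]$ of degree $D$. It returns $\mathcal G_{\rm lex}$ with probability at least $3/4$, and uses*

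- *$\tilde O(D^{(\omega+1)/2})\,(\log q)^{O(1)}$ bit operations if $\mathbb K=\mathbb F_q$;*
- *$\tilde O(D^{(3\omega+1)/4})$ operations in $\mathbb K$ for an arbitrary field $\mathbb K$.*

The first exponent is below $1.69$. It is the exponent of [2], and it tends to that of the size $D^{3/2}$ as $\omega$ tends to $2$. The second exponent is below $2.03$, and is always smaller than $\omega$. For radical ideals, matrix multiplication can be avoided altogether.

**Theorem 1.2.** *Fix $\varepsilon>0$. Let $\mathcal I\subsetneq\mathbb F_q[x,y]$ be a radical zero-dimensional ideal of degree $D$, given by its reduced Gröbner basis for any monomial order. Let $\ell$ and $\ell'$ be the numbers of elements of this basis and of $\mathcal G_{\rm lex}$. There is an algorithm which returns $\mathcal G_{\rm lex}$ with probability at least $3/4$, using $(\ell+\ell')D^{1+\varepsilon}(\log q)^{O(1)}$ bit operations.*

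Written densely on their staircases, the two bases have $\ell D$ and $\ell'D$ coefficients, so this cost is almost linear in their size. Almost linear bounds over finite fields were known for changes of order between triangular sets [20]. They were also known for the elimination polynomial of two generic polynomials [13], and of two polynomials without roots at infinity [24].

Our algorithms do not certify their output. They need a reduced input, whereas [1] accepts any minimal basis. The bound of [1] also remains better than Theorem 1.1 when $\ell$, $m$ and $d_y$ are small. We do not treat other target orders, nor more variables.

Several ingredients are borrowed. The use of a small leading block of the HNF comes from [1, 2]. We compute this block from linear forms, as in block Wiedemann methods [7, 14] and Shoup's power projections [22]. We rely on Kedlaya and Umans' multipoint evaluation [15] and on Villard's normal form modulo two polynomials [24]. The fact that long arms come from curves is in the spirit of Davis's theorem [8]. The main new steps are the cover of $\mathcal I$ (Proposition 3.4) and the normal form modulo a Hermite basis with an arbitrary staircase (Proposition 4.3).

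*Outline.* Section 2 recalls modular composition in algebras with fast reduction. Section 3 covers $\mathcal I$ by such algebras. Based on this, Section 4 describes ChangeOrder and proves Theorem 1.1. Finally, Section 5 proves Theorem 1.2.

## 2 Composition in box algebras

### 2.1 Preliminaries: staircases and random choices

We use fast polynomial arithmetic [11] and the transposition principle for linear programs [5, Thm. 13.20]. *Cost* refers to operations in $\mathbb K$. For the bounds specific to $\mathbb F_q$, it refers to bit operations, up to a factor $(\log q)^{O(1)}$.

A property holds *for a random choice* if, once the earlier choices are fixed, it holds outside the zero set of a nonzero polynomial over $\bar{\mathbb K}$ of degree $D^{O(1)}$. We will need $D^{O(1)}$ such properties. By the Schwartz–Zippel lemma, they all hold with probability at least $3/4$ if we sample from a set of $D^{O(1)}$ elements that is large enough. If $\mathbb K$ is too small, we pass to an extension of degree $O(\log D)$, which does not change reduced bases. A run that exceeds the stated cost is stopped.

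Let $\mathcal X_s$ be the space spanned by the monomials $x^iy^j$ with $(i+1)(j+1)\le s$. These monomials are covered by $O(\log s)$ boxes of area at most $2s$. Any reduced basis of $\mathcal I$ lies in $\mathcal X_{D+1}$, since all proper divisors of its monomials are standard.

*Coordinates* $(u,v)$ are two independent linear forms in $x,y$. Let $\mathcal J$ be an ideal of finite degree. For $j\ge0$, consider the elements of $\mathcal J$ of $v$-degree at most $j$. Their coefficients of $v^j$ form an ideal of $\mathbb K[u]$, with monic generator $b_j$. Let $h_j=b_jv^j+\cdots$ be the unique element of $\mathcal J$ whose coefficient of $v^i$ has degree less than $\deg(b_i)$ for all $i<j$.

**Lemma 2.1** (Lazard [16]). *One has $b_{j+1}\mid b_j$, and $h_j=b_j\tilde h_j$ with $\tilde h_j\in\mathbb K[u,v]$ monic in $v$. Hence*

$$\mathbb K[u,v]=\bigoplus_j\mathbb K[u]\,\tilde h_j,\qquad \mathcal J=\bigoplus_j\mathbb K[u]\,b_j\tilde h_j,\qquad \sum_j\deg(b_j)=\deg(\mathcal J),$$

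*and $\deg(b_j)\le\deg(\mathcal J)/(j+1)$. The reduced lexicographic basis for $u<v$ consists of $h_0$ and the $h_j$ such that $b_j\ne b_{j-1}$.*

### 2.2 Composition and moments

A *box algebra of size $de$* is a quotient of $\mathbb K[u,v]$ with a linear normal form map into the polynomials of bidegree less than $(d,e)$. On inputs of bidegree $(d',e')$, this map must be computed by a linear program using $\tilde O((d+d')(e+e'))$ operations. We use two examples.

- A *triangular ideal* $\langle\beta(u),T(u,v)\rangle$, with $T$ monic in $v$, gives a box algebra of size $\deg(\beta)\deg_v(T)$.
- Let $a,b$ be coprime of bidegree $(d,e)$, with both Sylvester matrices (in $u$ and in $v$) column reduced. Then $\langle a,b\rangle$ gives a box algebra of size $2de$ [24, Prop. 3.1 and Sec. 3.4].

A linear form on a box algebra is given by its coefficients on the box. It is *random* if these coefficients are.

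**Lemma 2.2.** *Let $\mathbb A$ be a box algebra of size $O(s)$, let $X,Y\in\mathbb A$, and let $t\le s$. Each of the following tasks has cost $\mathsf{MC}(t,s)$:*

1. *given $f_1,\dots,f_t\in\mathcal X_s$, compute all $f_k(X,Y)$;*
2. *given linear forms $\lambda_1,\dots,\lambda_t$, compute their moments $\lambda_k(X^iY^j)$ for $(i+1)(j+1)\le s$.*

*One may take $\mathsf{MC}(t,s)=\tilde O((ts)^{(\omega-1)/2}s)$ over any field, and $\mathsf{MC}(t,s)=ts^{1+\varepsilon}$ over $\mathbb F_q$, for any fixed $\varepsilon>0$.*

*Proof.* The second task is the transpose of the first. It suffices to treat monomials in one box, whose sides are powers of two and whose area is $\Theta(s)$.

Over any field, we follow Brent and Kung [4]. Tile the box by translates of a smaller box with $k=\Theta(\sqrt{ts})$ monomials. Evaluate at $(X,Y)$ these monomials and the $O(s/k)$ monomials giving the translations. The product of an $O(k)\times k$ matrix by a $k\times O(s)$ matrix evaluates all tiles of all the polynomials, in $O(k^{\omega-1}s)$ operations. Then $O(k)$ multiplications in $\mathbb A$ conclude. This program is linear in the polynomials, so it can be transposed.

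Over $\mathbb F_q$, we use the reduction of [15], as in [13, 20, 24]. Let $B=\lceil s^{\epsilon}\rceil$ for a small $\epsilon>0$. Writing exponents in base $B$ turns $f$ into a polynomial $\hat f$ in $k=O(1)$ variables, of degree less than $B$ in each, with $B^k=O(B^2s)$. Substitute for these variables the normal forms of the $X^{B^i}$ and $Y^{B^i}$. The resulting element of $\mathbb K[u,v]$ lies in a box of area $O(B^2s)$. We find it by evaluation and interpolation on a grid, and then take its normal form.

The only step that is not quasi-linear arithmetic is the evaluation of $\hat f$ at $O(B^2s)$ points. For fixed $k$, evaluation at $N$ points and its transpose both cost $(B^k+N)^{1+\epsilon}$ [15, Sec. 4 and 7]. ∎

In particular, the minimal polynomial of an element of $\mathbb A$ costs $\tilde O(\mathsf{MC}(1,s))$. Indeed, it is the minimal recurrence of the first $O(s)$ moments of a random form.

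## 3 Covering the ideal by complete intersections

A *cover* of $\mathcal I$ is a product $\mathbb A$ of box algebras, together with $X,Y\in\mathbb A$, such that $f(X,Y)=0$ implies $f\in\mathcal I$. Its size is the sum of the sizes of the factors. In this section we compute a cover of size $O(D\log D)$.

### 3.1 A chain of curves

Let $\mathcal G$ be the input basis and $\prec$ its order. Covers are symmetric in the two variables, so we assume $x\prec y$ in this section. Let $w$ be the largest integer in $\{1,\dots,D\}$ such that $x^w\prec y$. Define the weighted degree by $\deg_w(x^iy^j)=i+wj$.

We may assume $y\prec x^{w+1}$. This is clear if $w<D$. If $w=D$, replace $\prec$ by the order that compares $\deg_w$ first and the $y$-degree next. Both orders are lexicographic on monomials of $x$-degree at most $D$, so $\mathcal G$ is a basis for both.

Every monomial $\mu$ now satisfies $x^{\deg_w\mu}\preceq\mu\preceq x^{2\deg_w\mu}$. Therefore

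$$\mu'\preceq\mu\quad\Longrightarrow\quad\deg_w(\mu')\le2\deg_w(\mu).\tag{1}$$

For $k\ge0$, set

$$E_k=2^k\lceil\sqrt{2wD}\,\rceil,\qquad \mathcal G_k=\{g\in\mathcal G\mid\deg_w(g)\le2E_k\}.$$

By (1) and the division algorithm, any $f\in\mathcal I$ with $\deg_w(f)\le E_k$ lies in $\langle\mathcal G_k\rangle$.

There are at least $(t+1)/w$ monomials of weighted degree $t$, hence more than $D$ of weighted degree at most $E_0$. So $\mathcal I$ has a nonzero element of weighted degree at most $E_0$, and $\mathcal G_0$ is not empty. Let $C_0$ be any element of $\mathcal G_0$, and let $C_k=\gcd(\mathcal G_k)$ for $k\ge1$. Then $C_k$ divides $C_{k-1}$.

Let $L$ be the first index such that $C_L=1$. We have $L\in O(\log D)$, because $\gcd(\mathcal G)=1$ and all elements of $\mathcal G$ have weighted degree at most $wD$.

**Lemma 3.1.** *The degree $\kappa_k=\deg_w(C_k)$ satisfies $\kappa_k\le2E_0$ and $\kappa_kE_k\in O(wD)$.*

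*Proof.* The first bound holds since $C_k$ divides $C_0$, and it implies the second one for $k=0$. Let $k\ge1$. All elements of $\mathcal I$ of weighted degree at most $E_k$ are multiples of $C_k$, and one of them is nonzero, so $\kappa_k\le E_k$. Among polynomials of weighted degree at most $E_k$, the multiples of $C_k$ thus have codimension at most $D$. This gives

$$D\ \ge\sum_{E_k-\kappa_k<t\le E_k}\frac{t+1}{w}\ \ge\ \frac{\kappa_kE_k}{2w}.\qquad∎$$

For $1\le k\le L$, let $F_k$ be a random $\mathbb K$-linear combination of $\mathcal G_k$. Then $F_k/C_k$ is coprime with $C_0$. Indeed, for each irreducible factor of $C_0$, dividing $F_k/C_k$ is a proper linear condition on the combination. Define

$$\Phi_k=\prod_{1\le i\le k}F_i/C_i .$$

This polynomial is coprime with $C_0$, has weighted degree at most $4E_k$, and satisfies $C_k\Phi_k\in\mathcal I$.

**Lemma 3.2.** *One has $\bigcap_{1\le k\le L}\langle C_{k-1},\Phi_k\rangle\subseteq\mathcal I$.*

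*Proof.* Let $f$ be in the intersection. We show by descending induction on $k$ that

$$f\in\langle C_k\rangle+\sum_{i>k}\langle C_i\Phi_i\rangle.$$

This is trivial for $k=L$. For $k=0$ it gives $f\in\mathcal I$.

Suppose $f=C_kp+\sum_{i>k}C_i\Phi_ip_i$ with $k\ge1$. Since $\Phi_k$ divides $\Phi_i$ for $i>k$, we can write $C_kp=C_{k-1}a+\Phi_kb$. Then $C_k$ divides $\Phi_kb$, and so it divides $b$. Hence $C_kp\in\langle C_{k-1},C_k\Phi_k\rangle$, which is the claim for $k-1$. ∎

### 3.2 Building the cover

We first treat one pair of polynomials. The change of variables is that of [24, Sec. 5].

**Lemma 3.3.** *Let $a,b\in\mathbb K[x,\eta]$ be nonzero and coprime, of bidegree at most $(d,e)$ with $d,e\ge1$. At cost $\tilde O(\mathsf{MC}(1,de))$, one can compute a cover of $\langle a,b\rangle$ of size $O(de)$.*

*Proof.* Multiply $a$ and $b$ by powers of random linear polynomials in $x$ and in $\eta$, so that both have bidegree exactly $(d,e)$. They remain coprime, and the ideal can only shrink. Choose $x_0,\eta_0$ at random, so that $\mathrm{Res}_\eta(a,b)(x_0)\ne0$ and $\mathrm{Res}_x(a,b)(\eta_0)\ne0$. Set

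$$a^*=u^dv^e\,a(x_0+1/u,\ \eta_0+1/v),$$

and define $b^*$ likewise. Up to sign, the two resultant values are the determinants of the leading coefficients of the two Sylvester matrices of $(a^*,b^*)$. Thus $\mathbb A=\mathbb K[u,v]/\langle a^*,b^*\rangle$ is a box algebra.

No common zero of $a,b$ lies on $x=x_0$ or on $\eta=\eta_0$. Hence $\mathbb A[1/(uv)]$ is isomorphic to $\mathbb K[x,\eta]/\langle a,b\rangle$.

Write the minimal polynomial of $u$ in $\mathbb A$ as $t^j\mu(t)$ with $\mu(0)\ne0$. Evaluating the polynomial $(\mu(0)-\mu(t))/(t\mu(0))$ at $u$ gives $\bar u\in\mathbb A$, which maps to $1/u$ in $\mathbb A[1/(uv)]$. Define $\bar v$ in the same way. The elements $x_0+\bar u$ and $\eta_0+\bar v$ map to $x$ and $\eta$, so they define a cover. ∎

To keep the pairs $(C_{k-1},\Phi_k)$ small, we write $y=\eta+\theta x^w$ for a random $\theta$. Giving $\eta$ the weight $w$, this preserves weighted degrees. In the variables $(x,\eta)$, the coefficient of $x^{\kappa_0}$ in $C_0$ is a nonzero polynomial in $\theta$. So, up to constants, every divisor of $C_0$ is monic in $x$, with $x$-degree equal to its weighted degree. Division by such a polynomial does not increase weighted degrees.

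> **Algorithm 1** Cover$(\mathcal G)$
>
> **Input:** the reduced basis $\mathcal G$ of $\mathcal I$. **Output:** a cover of $\mathcal I$.
>
> 1. Write $C_0$ in the variables $(x,\eta)$, and set $\phi_0\leftarrow1$.
> 2. For $k=1,2,\dots$, while $C_{k-1}\ne1$:
>    - (a) $R_k\leftarrow F_k(x,\eta+\theta x^w)\bmod C_{k-1}^2$;
>    - (b) $C_k\leftarrow\gcd(C_{k-1},R_k)$;
>    - (c) $\phi_k\leftarrow\phi_{k-1}\cdot(R_k/C_k)\bmod C_{k-1}$;
>    - (d) compute a cover $(\mathbb A_k,X_k,Y'_k)$ of $\langle C_{k-1},\phi_k\rangle$ by Lemma 3.3.
> 3. Return $\prod_k\mathbb A_k$, with $X=(X_k)_k$ and $Y=(Y'_k+\theta X_k^w)_k$.

**Proposition 3.4.** *If $\mathcal G$ has $\ell$ elements, Algorithm 1 returns a cover of $\mathcal I$ of size $O(D\log D)$, at cost $\tilde O(\ell D+\mathsf{MC}(1,D))$.*

*Proof.* Step (b) finds $C_k$, since $F_k/C_k$ is coprime with $C_0$. As $R_k/C_k\equiv F_k/C_k$ modulo $C_{k-1}$, induction gives $\phi_k\equiv\Phi_k$ modulo $C_{k-1}$. Correctness then follows from Lemmas 3.2 and 3.3.

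Forming the $F_k$ costs $\tilde O(\ell D)$. Note that $E_k\ge w$, because $w\le D$. All the polynomials in $(x,\eta)$ at iteration $k$ have weighted degree at most $4E_k$, hence $\eta$-degree less than $e_k=\lfloor4E_k/w\rfloor+1$. By Lemma 3.1, their $x$-degree is in $O(D/e_k)$.

Step (a) is therefore one composition modulo the triangular ideal $\langle\eta^{e_k},C_{k-1}^2\rangle$, which has size $O(D)$. Step 1 is similar, with a power of $x$ in place of $C_{k-1}^2$. Step (c) costs $\tilde O(D)$, working modulo $\eta^{e_k}$.

For Step (b), specialize $\eta$ at $e_k$ random values, compute the monic univariate gcds, and interpolate. This is valid since $C_{k-1}$ is monic in $x$, and it costs $\tilde O(D)$. Finally, Step (d) is applied to a bidegree of area $O(D)$. ∎

## 4 Computing Hermite bases

Throughout this section, $n\ge2$ is an integer and all ideals have degree at most $n^2/2$. We write $\mathsf T=n^{\omega+1}+\mathsf{MC}(n,n^2)$.

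### 4.1 Preliminaries: polynomial matrices

Matrices act on rows, and HNFs are lower triangular. A row is *reduced modulo* an HNF $H$ if its $j$th entry has degree less than $\deg(H_{jj})$ for all $j$. We use two known results, for matrices of dimension $O(N)$ over $\mathbb K[u]$ and for $\sigma\ge N$.

**(P1)** The HNF, or any shifted Popov form, of a nonsingular matrix whose column degrees have sum $O(\sigma)$ can be computed in $\tilde O(N^{\omega-1}\sigma)$ operations [17, Thm. 1.3], [19].

**(P2)** Let $H$ be in HNF with $\deg(\det H)\in O(\sigma)$, and let $F$ be reduced modulo $H$. Let the column degrees of $P$ be bounded by fixed integers of sum $O(\sigma)$. Then $PF\bmod H$ can be computed in $\tilde O(N^{\omega-1}\sigma)$ operations, by a program that is linear in $P$ [19, Sec. 3].

We apply them with $N\in\tilde O(n)$ and $\sigma\in\tilde O(n^2)$, so each use costs $\tilde O(n^{\omega+1})$.

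The *Hermite basis* $H(\mathcal J;u,v)\in\mathbb K[u]^{n\times n}$ has as rows the coefficients in $v$ of the polynomials $h_0,\dots,h_{n-1}$ of Lemma 2.1. It is the HNF basis of the elements of $\mathcal J$ of $v$-degree less than $n$.

We call it *complete* if $b_{n-1}=1$. In that case $\mathbb K[u,v]/\mathcal J$ is the quotient of $\mathbb K[u]^n$ by its row span. The reduced rows are then the lexicographic normal forms, and they lie in $\mathcal X_{n^2}$ as polynomials in $(u,v)$.

### 4.2 From linear forms to a Hermite basis

**Proposition 4.1.** *Given the moments on $u^iv^j$, for $(i+1)(j+1)\le3n^2$, of $2n$ random linear forms on $\mathbb K[u,v]/\mathcal J$, one can compute $H(\mathcal J;u,v)$ in $\tilde O(n^{\omega+1})$ operations. This basis need not be complete.*

*Proof.* Let $\mathcal N$ be the $\mathbb K[u]$-submodule of the quotient generated by $1,v,\dots,v^{n-1}$. Let $\gamma_1,\dots,\gamma_r$ be the monomials

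$$u^{an}v^j,\qquad 0\le j<n,\quad 0\le a\le n/(j+1),$$

starting with $1,v,\dots,v^{n-1}$. We have $r\in O(n\log n)$. By Lemma 2.1, the $u^i\gamma_k$ with $i<n$ span $\mathcal N$ over $\mathbb K$. Hence the module $\mathcal R$ of $\mathbb K[u]$-relations among the $\gamma_k$ contains a matrix with leading term $u^nI$, and so it has a basis of degree at most $n$.

The dual of $\mathcal N$ is a direct sum of at most $n$ cyclic modules, of total dimension at most $n^2$. Cutting each into chains of length at most $n$ gives $2n$ forms $\lambda_t$ such that the $u^i\lambda_t$ with $i<n$ span the dual. This property is the nonvanishing of a minor, so it holds for random forms. Thus $p$ is in $\mathcal R$ if and only if

$$\lambda_t\Big(u^i\sum_kp_k\gamma_k\Big)=0\quad\text{for all }t\text{ and all }i<n.\tag{2}$$

Let $S_i=(\lambda_t(u^i\gamma_k))_{k,t}$ and $S=\sum_{i<2n}S_iu^{2n-1-i}$. The coefficients of $S$ are among the given moments. When $\deg(p)\le n$, the left-hand sides of (2) are the coefficients of $u^{2n-1},\dots,u^n$ in $pS$. So the relations of degree at most $n$ are the first components of the vectors $(p,p')$, with $\deg(p)\le n$ and $\deg(p')<n$, in the row span of

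$$\begin{bmatrix}I&S\\0&u^{2n}I\end{bmatrix}.$$

Compute the Popov form of this matrix for the shift $(0,\dots,0,1,\dots,1)$. Its rows of shifted degree at most $n$ generate all such vectors. Their first components are independent, because each such vector satisfies $p'=-p\sum_{i\ge0}S_{2n+i}u^{-i-1}$. These components therefore form a basis of $\mathcal R$. The leading $n\times n$ block of its HNF is $H(\mathcal J;u,v)$. We have used (P1) twice. ∎

### 4.3 Working modulo a complete Hermite basis

In this subsection, $H=H(\mathcal J;u,v)$ is given and complete. For a polynomial $a$, let $M_a$ be the matrix whose rows are the normal forms of $a,va,\dots,v^{n-1}a$. Then $M_{ab}=M_aM_b\bmod H$.

**Lemma 4.2.** *Each of the following can be computed in $\tilde O(n^{\omega+1})$ operations:*

1. *the matrix $M_a$, from a normal form $a$;*
2. *the Hermite basis of $\mathcal J+\langle f_1,f_2,\dots\rangle$, from $O(n)$ normal forms $f_k$;*
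3. *polynomials $p_k\in\mathcal X_{n^2}$ in $(u,v)$ such that $ap_k\equiv f_k\bmod\mathcal J$, from a normal form $a$ and $O(n)$ normal forms $f_k\in\mathcal J+\langle a\rangle$.*

*Proof.* Row $j$ of $M_1$ is $v^j-h_j$ if $b_j=1$, and is $v^j$ otherwise. Applying (P2) with $F=M_1$ to $v,\dots,v^{n-1},v^n-vh_{n-1}$ gives $M_v$. Repeated squaring gives the matrices $M_{v^{2^i}}$ for $2^i<n$. The first $2^i$ rows of $M_a$, multiplied by $M_{v^{2^i}}$, give the next $2^i$ rows. This proves item 1.

Given an HNF $H'$ and rows $P$, consider the HNF of

$$\begin{bmatrix}I&P\\0&H'\end{bmatrix}.\tag{3}$$

Its trailing block is the HNF basis of the module generated by $P$ and $H'$. For item 2, start with the module generated by $H$ and the $f_k$. For $i=0,1,\dots$, add to the current module its basis multiplied by $M_{v^{2^i}}$, reduced modulo $H$. After $\lceil\log_2n\rceil$ steps, the module is generated by $H$ and all $v^jf_k$ with $j<2^{\lceil\log_2n\rceil}$. Since $H$ is complete, this is the sought module.

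For item 3, take $P=M_a$ and $H'=H$ in (3). Its row span consists of the pairs $(p,f)$ with $ap\equiv f\bmod\mathcal J$. Reduce the rows $(0,f_k)$ modulo its HNF, using (P2). Since $f_k$ is in the span of the trailing block, the remainder has the form $(-p_k,0)$, and then $ap_k\equiv f_k$. The leading block is $H(\mathcal J:a;u,v)$, so $p_k$ lies in $\mathcal X_{n^2}$. ∎

The staircase of $\mathcal J$ may be far from a box. The next result replaces it by logarithmically many triangular ideals.

**Proposition 4.3.** *Let $(u',v')$ be any coordinates. At cost $\tilde O(\mathsf T)$, one can compute:*

1. *the normal forms modulo $H$ of $f_k(u',v')$, for $O(n)$ polynomials $f_k\in\mathcal X_{3n^2}$;*
2. *the Hermite basis $H(\mathcal J;u',v')$.*

*Proof.* Let $\bar k=\lceil\log_2(n-1)\rceil$, and $n_k=\min(2^k,n-1)$ for $0\le k\le\bar k$. Define

$$T_0=1,\qquad\beta_0=b_0,\qquad T_{k+1}=T_k\,\tilde h_{n_k},\qquad\beta_{k+1}=b_{n_k}.$$

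Then $\beta_kT_k\in\mathcal J$ for all $k$, and $\beta_{\bar k+1}=1$. For $k\le\bar k$, we have $\deg_v(T_{k+1})<2^{k+1}$, and $\deg(\beta_k)\le n^2/2^k$ by Lemma 2.1. So the triangular ideal

$$\mathcal T_k=\langle\beta_k,T_{k+1}\rangle$$

has size at most $2n^2$. We compute it in $\tilde O(n^2)$ operations by reducing each factor of $T_{k+1}$ modulo $\beta_k$.

By successive divisions in $v$, any $f\in\mathbb K[u,v]$ can be written

$$f=\sum_{k\le\bar k}p_kT_k+p\,T_{\bar k+1},\qquad\deg_v(p_k)<n_k.$$

Setting $\bar p_k=p_k\bmod\beta_k$, we get

$$f\equiv\sum_{k\le\bar k}\bar p_kT_k\pmod{\mathcal J}.\tag{4}$$

Moreover, $\bar p_k$ is the quotient of $f\bmod\mathcal T_k$ by $T_k$, over $\mathbb K[u]/\langle\beta_k\rangle$.

For item 1, we thus compute all input polynomials modulo each $\mathcal T_k$ by Lemma 2.2, and deduce their $\bar p_k$. Seen as rows, the $\bar p_k$ have column degrees of sum at most $n_k\deg(\beta_k)\le n^2$. The matrices $M_{T_k}$ are products of matrices $M_{\tilde h_j}$, which are given by (P2) and Lemma 4.2. Hence $O(\log n)$ further uses of (P2) evaluate (4) for all inputs at once.

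This procedure applies the same linear map to each input. Each of its steps can be transposed at the same cost, by Lemma 2.2 and the transposition principle. The transposed procedure takes $O(n)$ linear forms on $\mathbb K[u,v]/\mathcal J$, given by their values on the standard monomials, and returns their moments in $(u',v')$. Applying it to $2n$ random forms, we obtain item 2 from Proposition 4.1. ∎

### 4.4 Main algorithm and proof of Theorem 1.1

> **Algorithm 2** ChangeOrder$(\mathcal G)$
>
> **Input:** the reduced basis $\mathcal G$ of $\mathcal I$ for some order. **Output:** $\mathcal G_{\rm lex}$.
>
> 1. $(\mathbb A,X,Y)\leftarrow$ Cover$(\mathcal G)$. Let $\mathcal J\subseteq\mathcal I$ be the kernel of $f\mapsto f(X,Y)$. Take the least $n\ge2$ such that $n^2/2$ bounds the size of the cover.
> 2. Set $z=x+cy$ for a random $c$. Compute $H(\mathcal J;z,y)$ from $2n$ random forms on $\mathbb A$.
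> 3. Reduce $\mathcal G$ modulo $H(\mathcal J;z,y)$, and deduce $H_z=H(\mathcal I;z,y)$.
> 4. Compute $H_x=H(\mathcal I;x,y)$, with rows $h_j$ and diagonal entries $b_j$. Let $\mathcal B$ consist of $h_0$ and the $h_j$ with $b_j\ne b_{j-1}$. Set $\pi=b_{n-1}$, and return $\mathcal B$ if $\pi=1$.
> 5. Compute $H(\mathcal I+\langle\pi\rangle;z,y)$, then $H(\mathcal I+\langle\pi\rangle;y,x)$, then the Popov form of the latter. Extract the elements $f_k$ of $y$-degree at least $n$ of the reduced lexicographic basis of $\mathcal I+\langle\pi\rangle$.
> 6. Using $H_z$, find polynomials $p_k$ such that $\pi p_k\equiv f_k\bmod\mathcal I$. Replace them by their normal forms modulo $H_x/\pi$.
> 7. Return $\mathcal B\cup\{f_k-\pi p_k\}_k$.

*Probability.* All random choices are of the kind described in Section 2.1, so we assume that they succeed.

*Correctness.* The quotient by $\mathcal J$ embeds in $\mathbb A$, so $\deg(\mathcal J)\le n^2/2$, and every linear form on this quotient comes from $\mathbb A$. Hence Step 2 is valid, by Lemma 2.2 and Proposition 4.1.

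As $n(n+1)/2>\deg(\mathcal J)$, the ideal $\mathcal J$ contains a nonzero polynomial of total degree less than $n$. For a random $c$, its leading coefficient in $y$, in the coordinates $(z,y)$, is constant. So the Hermite basis in $(z,y)$ of any ideal containing $\mathcal J$ is complete.

Step 3 then follows from Proposition 4.3 and Lemma 4.2, since $\mathcal I=\mathcal J+\langle\mathcal G\rangle$ and $\mathcal G$ has $O(n)$ elements. Step 4 follows from Proposition 4.3. By Lemma 2.1, $\mathcal B$ consists of the elements of $\mathcal G_{\rm lex}$ of $y$-degree less than $n$, and it is all of $\mathcal G_{\rm lex}$ if $\pi=1$.

Assume $\pi\ne1$. We have $\deg(\pi)\le D/n<n$. Also $\pi\mid b_j$ for $j<n$, and $b_j\mid\pi$ for $j\ge n-1$. The direct sums in Lemma 2.1 give two facts.

- The matrix $H_x/\pi$ is $H(\mathcal I:\pi;x,y)$, and it is complete.
- The ideal $\mathcal I+\langle\pi\rangle$ has diagonal polynomials $\pi$ for $j<n$ and $b_j$ for $j\ge n$. So the $f_k$ have the same leading monomials as the missing elements of $\mathcal G_{\rm lex}$.

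In Step 5, $H(\mathcal I+\langle\pi\rangle;y,x)$ is a matrix over $\mathbb K[y]$ with columns $1,x,\dots,x^{n-1}$. Its Popov form is the reduced basis of its row span for the order that compares $y$-degrees first and columns next. This is the lexicographic order. All elements of the reduced lexicographic basis of $\mathcal I+\langle\pi\rangle$ have $x$-degree less than $n$, so they are among the rows. In particular, there are at most $n$ polynomials $f_k$.

Step 6 uses Proposition 4.3 to reduce $\pi$ and the $f_k$ modulo $H_z$, then item 3 of Lemma 4.2, then Proposition 4.3 again for $H_x/\pi$. The last reduction changes $p_k$ by an element of $\mathcal I:\pi$, so $f_k-\pi p_k$ lies in $\mathcal I$.

It remains to see that $f_k-\pi p_k$ is reduced. In $y$-degree at least $n$, its terms are those of $f_k$, and there the two staircases agree. For $j<n$, the coefficient of $y^j$ has degree less than $\deg(\pi)$ in $f_k$, and less than $\deg(b_j)-\deg(\pi)$ in $p_k$. So it has degree less than $\deg(b_j)$ in $f_k-\pi p_k$. Thus the output is $\mathcal G_{\rm lex}$.

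*Complexity bound.* By Proposition 3.4, $n\in\tilde O(\sqrt D)$, and every step costs $\tilde O(\mathsf T)$. Over $\mathbb F_q$, we have $\mathsf{MC}(n,n^2)=n^{3+2\varepsilon}$, which is at most $n^{\omega+1}$ for small $\varepsilon$. Over any field, $\mathsf{MC}(n,n^2)\in\tilde O(n^{(3\omega+1)/2})$, and this term dominates. This proves Theorem 1.1. ∎

## 5 Radical ideals

In this section, $\mathbb K$ is finite and $\mathcal I$ is radical, so its zero set $V\subseteq\bar{\mathbb K}^2$ has $D$ points. We adjust $\varepsilon$ freely to absorb logarithmic factors. The first two steps adapt [3] and [21], without their conditions on the characteristic.

### 5.1 Parametrizing the zeros

**Lemma 5.1.** *At cost $\ell D^{1+\varepsilon}$, one can compute a squarefree $\chi\in\mathbb K[t]$ and $X,Y\in\mathbb K[t]/\langle\chi\rangle$ such that $f\mapsto f(X,Y)$ induces an isomorphism $\mathbb K[x,y]/\mathcal I\to\mathbb K[t]/\langle\chi\rangle$.*

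*Proof.* Compute a cover, with kernel $\mathcal J$. Two random coordinates $z,z'$ each separate the zeros of $\mathcal J$. Let $\mu'$ be the minimal polynomial of $z'$ modulo $\mathcal J$, let $\mu'_{\rm red}$ be its squarefree part, and compute $\psi=(\mu'/\mu'_{\rm red})(z')$ in the cover.

Since $z'$ separates the zeros, in the local algebra at each zero $P$ we have $\psi\ne0$ and $(z'-z'(P))\psi=0$. For a random form $\lambda$, consider the rational functions

$$S_0=\sum_{i\ge0}\lambda(\psi z^i)\,t^{-i-1},\qquad S_1=\sum_{i\ge0}\lambda(\psi z'z^i)\,t^{-i-1}.$$

They are determined by $\tilde O(D)$ moments of the forms $\psi\lambda$ and $\psi z'\lambda$, which are obtained by transposed multiplication.

The poles of $S_0$ are exactly the $z(P)$. At $z(P)$, the polar part of $S_1$ is $z'(P)$ times that of $S_0$. So, if $\mu$ is the denominator of $S_0$, the quotient $(\mu S_1)/(\mu S_0)$ takes the value $z'(P)$ at $z(P)$. Reducing it modulo the squarefree part of $\mu$, we express $z'$, and hence $x$ and $y$, as polynomials in $z$ on the zeros of $\mathcal J$.

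Finally, evaluate the $\ell$ elements of $\mathcal G$ on this parametrization by Lemma 2.2. Their gcd with the squarefree part of $\mu$ is $\chi$. ∎

### 5.2 Splitting by fiber size

A *fiber* is the set of points of $V$ with a given $x$-coordinate. The union of the fibers of size $m$ has a triangular ideal $\mathcal Q_m=\langle e_m(x),T_m(x,y)\rangle$, with $T_m$ monic of $y$-degree $m$. The $e_m$ are squarefree and pairwise coprime.

**Lemma 5.2.** *From $\chi,X,Y$, the nontrivial $\mathcal Q_m$ can be computed at cost $D^{1+\varepsilon}$.*

*Proof.* We proceed for $N=1,2,4,\dots$, assuming that all fibers of size less than $N$ have been removed from $\chi$. The minimal polynomial $b$ of $X$ then has degree at most $D/N$.

Take a random form $\lambda$, which is $f\mapsto\sum_Pc_Pf(P)$ over $\bar{\mathbb K}$. Compute its moments on $X^iY^j$ for $i<\deg(b)$ and $j<4N$. They give the numerators $\sigma_j$ of the fractions $\sum_i\lambda(X^iY^j)x^{-i-1}=\sigma_j/b$. At a root $\xi$ of $b$,

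$$\sigma_j(\xi)=b'(\xi)\sum_{x(P)=\xi}c_P\,y(P)^j .$$

If the fiber above $\xi$ has size less than $2N$, the Berlekamp–Massey algorithm on these $4N$ terms returns $\prod_P(y-y(P))$. Otherwise, their $2N\times2N$ Hankel determinant is nonzero for a random $\lambda$, so it finds no recurrence of order less than $2N$.

A computation tree of cost $\tau$ can be run at all roots of a separable $b$ in $\tilde O(\tau\deg b)$ operations, splitting $b$ according to the branches taken [12]. With $\tau\in\tilde O(N)$, followed by Chinese remaindering, this gives the $\mathcal Q_m$ for $N\le m<2N$ in $\tilde O(D)$ operations. One composition and one gcd then remove these fibers from $\chi$. ∎

### 5.3 Interpolating on the staircase; proof of Theorem 1.2

Let $\mathcal S$ be a set of fiber sizes that occur, and let $D_{\mathcal S}=\sum_{m\in\mathcal S}m\deg(e_m)$. Define

$$\Lambda_{\mathcal S}=\Big\{x^iy^j\ \Big|\ i<\sum_{m\in\mathcal S,\ m>j}\deg(e_m)\Big\}.$$

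When $\mathcal S$ contains all sizes, this is the lexicographic staircase of $\mathcal I$ [6]. Indeed, a polynomial of $y$-degree at most $j$ that vanishes on $V$ is divisible by $\prod_{m>j}e_m$. So this product divides $b_j$, and the degrees on both sides sum to $D$ over all $j$.

**Lemma 5.3.** *Each of the following has cost $D_{\mathcal S}^{1+\varepsilon}$, up to factors polynomial in $\log D$:*

1. *reducing a polynomial of $\mathcal X_{D_{\mathcal S}+1}$ modulo all $\mathcal Q_m$, $m\in\mathcal S$;*
2. *finding the polynomial supported on $\Lambda_{\mathcal S}$ with given residues modulo these ideals.*

*Proof.* For item 1, group the sizes in ranges $N\le m<2N$. In one group, combine the polynomials $y^{2N-m}T_m$ by Chinese remaindering modulo the $e_m$. This gives one triangular ideal of size at most $2D_{\mathcal S}$, contained in each $\mathcal Q_m$ of the group. Reduce the input modulo this ideal by Lemma 2.2, then modulo each $e_m$ and $T_m$.

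For item 2, there is nothing to do if $\mathcal S$ has one element. Otherwise, split $\mathcal S$ into its larger half $\mathcal S^+$ and its smaller half $\mathcal S^-$, and let $e^+=\prod_{m\in\mathcal S^+}e_m$. Recursively find $p^+$ for $\mathcal S^+$. Reduce it by item 1, subtract it from the residues for $\mathcal S^-$, and divide these by $e^+$. Recursively find $p^-$ for the resulting residues.

Then $p^++e^+p^-$ has the required residues. It is supported on $\Lambda_{\mathcal S}$, because the $y$-degree of $p^-$ is less than every size in $\mathcal S^+$. It is unique, because $\Lambda_{\mathcal S}$ has $D_{\mathcal S}$ elements. The recursion has logarithmic depth, and each level costs $D_{\mathcal S}^{1+\varepsilon}$. ∎

To prove Theorem 1.2, apply Lemmas 5.1 and 5.2. The degrees of the $e_m$ give the staircase, hence the $\ell'$ leading monomials of $\mathcal G_{\rm lex}$. For each of them, the two items of Lemma 5.3 give its normal form. Subtracting this normal form from the monomial gives the corresponding element of $\mathcal G_{\rm lex}$. The total cost is $(\ell+\ell')D^{1+\varepsilon}$. ∎
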